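# Optimal PAC-Bayes Bounds for Stable Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the worst-case generalization gap of a stable randomized algorithm whose sampling distribution is chosen after seeing the data, subject to a Kullback–Leibler (KL) budget. The answer is an explicit function of the algorithm's mean-square stability under fixed sampling distributions. The upper bound needs no tail assumption and no stability for individual realizations of the randomness, and a lower bound matches it for every stability profile. Under the sub-exponential assumption of Zhou, Lei and Kabán (2023), our result strengthens the inequality that their proof establishes. It also shows that the KL-only form in which they state it is false, and gives the optimal replacement. We apply the result to stochastic gradient descent and randomized coordinate descent.

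## 1 Introduction

Stochastic optimization methods make random choices during training. Stochastic gradient descent (SGD) samples examples, and randomized coordinate descent (RCD) samples coordinates. Adapting the sampling distribution to the data can speed up training, but it also gives the algorithm another way to overfit. We study how much generalization this adaptation can cost.

For deterministic algorithms, the relation between stability and generalization is now understood. Following [3, 4, 8], Nguyen-Cung and Nguyen [14] proved that a $\gamma$-uniformly stable algorithm with losses in $[0,M]$ has generalization gap $O(\gamma\log(1/\delta)+M\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. This rate is optimal [5, 15].

For randomized algorithms, London [12] placed a PAC-Bayes prior on the random choices, so that one bound covers all data-dependent sampling distributions. Zhou, Lei and Kabán [19] sharpened this approach. They assume that every realization of the algorithm is uniformly stable and that the stability parameter has a sub-exponential tail. Their proof gives a KL term together with a $\chi^2$ remainder, which their main theorem omits. This leaves a basic question: what is the best KL bound for a stable randomized algorithm, and what kind of stability does it need?

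We answer this question in terms of a *stability profile* $\beta(s)$. This is the largest mean-square stability of the algorithm under a fixed sampling distribution whose density with respect to the prior is at most $e^s$. With $K=1+\mathrm{KL}$ and $u=\log(e/\delta)$, the worst-case gap has order

$$\sup_{s\ge K}\ \frac Ks\,\min\Big\{M,\ (s+u)\beta(s)+M\sqrt{\frac{s+u}{n}}\Big\}.$$

On the side of rates, this bound has no $\log n$ factor and no $\chi^2$ remainder, and it is optimal for every profile. For a sub-exponential tail of scale $c$ it contains an unavoidable term $K\sqrt{cM}$, which is missing from [19].

On the side of assumptions, we require only a bounded loss. The profile averages over the randomness and over the position of the replaced example before taking a supremum over datasets. For SGD, this lets us prove the KL-only bounds stated in [19] with all their $\log n$ factors removed.

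Section 2 gives the definitions, Section 3 the main results and Section 4 the applications. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$. An algorithm maps $S$ and a random hyperparameter $\theta\in\Theta$ to a hypothesis $A(S;\theta)$. Throughout, $\ell(A(S;\theta),z)$ is jointly measurable and lies in $[0,M]$. The generalization gap is

$$G(S;\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(A(S;\theta),z)-\frac1n\sum_{i=1}^n\ell(A(S;\theta),z_i).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 PAC-Bayes basics

A prior $\mathbb P$ on $\Theta$ is fixed in advance. A posterior $\mathbb Q$ may depend on $S$. We consider posteriors with finite KL divergence, write $\rho=d\mathbb Q/d\mathbb P$, and set

$$\iota(\theta)=1+\log_+\rho(\theta),\qquad K=1+D_{\rm KL}(\mathbb Q\|\mathbb P),\qquad D=1+\log\big(1+\chi^2(\mathbb Q\|\mathbb P)\big).$$

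Jensen's inequality gives $K\le D$, and $D$ may be infinite. Since $x\log x\ge-1/e$, we have $\mathbb E_{\mathbb Q}\iota\le2K$. For a failure probability $\delta$ we always write $u=\log(e/\delta)$.

### 2.2 Algorithmic stability basics

**Definition 1 (Uniform stability [3, 19]).** The algorithm is $\beta_\theta$-uniformly stable if $|\ell(A(S;\theta),z)-\ell(A(S';\theta),z)|\le\beta_\theta$ for all $\theta$, all $z$, and all $S,S'$ that differ in one example.

We use a weaker notion. A *configuration* consists of a dataset $S$, datasets $S^1,\dots,S^n$ such that $S^j$ agrees with $S$ outside position $j$, and test points $\tilde z_1,\dots,\tilde z_n$. Its sensitivity is

$$\Delta(\theta)=\Big(\frac1n\sum_{j=1}^n\big(\ell(A(S;\theta),\tilde z_j)-\ell(A(S^j;\theta),\tilde z_j)\big)^2\Big)^{1/2}.$$

**Definition 2 (Stability profile).** For $s\ge0$, let $\mathcal F_s$ be the set of measurable $\varphi:\Theta\to[0,e^s]$ with $\mathbb E_{\mathbb P}\varphi\le1$. The stability profile is

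$$\beta(s)=\sup_{\text{configurations}}\ \sup_{\varphi\in\mathcal F_s}\big(\mathbb E_{\mathbb P}[\varphi\Delta^2]\big)^{1/2}.$$

Every $\varphi\in\mathcal F_s$ is dominated by a probability density in $\mathcal F_s$, so the supremum may be restricted to densities. The profile is nondecreasing and at most $M$. Since $e^{-t}\mathcal F_{s+t}\subset\mathcal F_s$,

$$\beta(s+t)\le e^{t/2}\beta(s)\qquad(s,t\ge0).\tag{2.1}$$

The profile can be bounded from moments or tails under the prior alone. By Jensen's inequality,

$$\beta(s)\le e^{s/q}\sup_{\text{configurations}}\|\Delta\|_{L_q(\mathbb P)}\qquad(q\ge2).\tag{2.2}$$

Alternatively, suppose each fixed configuration satisfies $\mathbb P(\Delta>b+cx)\le e^{-x}$ for all $x\ge0$, where $b,c\ge0$. Under a density bounded by $e^s$, the event $\Delta>b+c(s+x)$ then has probability at most $e^{-x}$. Hence

$$\beta(s)\le b+c(s+2).\tag{2.3}$$

Under Definition 1 we have $\Delta\le\beta_\theta$, so both estimates apply with $\beta_\theta$ in place of $\Delta$.

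## 3 Main Results

Define

$$\Psi_u(s)=\min\Big\{M,\ (s+u)\beta(s)+M\sqrt{\frac{s+u}n}\Big\},\qquad\Phi_u(K)=\sup_{s\ge K}\frac Ks\,\Psi_u(s).$$

Both functions are nondecreasing, and $\Phi_u(K)/K$ is nonincreasing.

**Theorem 1 (Generalization of randomized algorithms).** *For every algorithm, every prior and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, all posteriors $\mathbb Q$ satisfy*

$$\mathbb E_{\theta\sim\mathbb Q}|G(S;\theta)|\ \lesssim\ \mathbb E_{\theta\sim\mathbb Q}\,\Psi_u\big(3\iota(\theta)\big)\ \lesssim\ \Phi_u(K).$$

The following two forms are easier to use.

**Corollary 2.** *On the same event, for all $\mathbb Q$ and all $q\ge1$,*

$$\mathbb E_{\mathbb Q}|G|\lesssim(K+u)\beta(q)+\frac{KM}q+M\sqrt{\frac{K+u}n}.\tag{3.1}$$

*If $\beta(s)\lesssim b+cs$ for all $s\ge1$, then also*

$$\mathbb E_{\mathbb Q}|G|\lesssim b(K+u)+cKu+K\min\{\sqrt{cM},\,cD\}+M\sqrt{\frac{K+u}n}.\tag{3.2}$$

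The KL bound in Theorem 1 cannot be improved for any profile.

**Theorem 3 (Optimality).** *Let $\beta:[0,\infty)\to[0,M]$ be any nondecreasing function satisfying (2.1), and define $\Phi_u$ from it. Let $n\ge16$, $K\ge2$ and $\delta\le e^{-6}$. There are a learning problem, a prior and an algorithm with profile at most $\beta$ such that, with probability at least $\delta$, some posterior satisfies*

$$1+D_{\rm KL}(\mathbb Q\|\mathbb P)\le K\qquad\text{and}\qquad\mathbb E_{\mathbb Q}G\gtrsim\Phi_u(K).$$

*For the sub-exponential profile $\beta(s)=\min\{M,b+c(s+2)\}$, the optimal rate is*

$$\Phi_u(K)\asymp\min\Big\{M,\ b(K+u)+cKu+K\sqrt{cM}+M\sqrt{\frac{K+u}n}\Big\}.\tag{3.3}$$

### 3.1 Comparison

Write $\bar\beta=\mathbb E_{\mathbb P}\beta_\theta$. Assumption 1 of [19] requires Definition 1 together with

$$\mathbb P\big(\beta_\theta>\bar\beta+c\log(1/\delta')\big)\le\delta'\qquad\text{for all }\delta'\le1/n.\tag{3.4}$$

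When $c\lesssim\bar\beta$, Theorem 1 of [19] asserts that with probability $1-\delta$, for all $\mathbb Q$,

$$\mathbb E_{\mathbb Q}G\lesssim\big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\log(1/\delta)\big)\max\{\bar\beta\log^2n,\ M/\sqrt n\}.\tag{3.5}$$

The proof in Appendix A.2 of [19] arrives, for any fixed $r\ge1$, at

$$\mathbb E_{\mathbb Q}G\lesssim(K+u)\max\Big\{(\bar\beta+rc\log n)\log n,\ \frac M{\sqrt n}\Big\}+Mn^{-r/2}\sqrt{1+\chi^2(\mathbb Q\|\mathbb P)},\tag{3.6}$$

and then treats the last term as negligible. That step is not valid for all posteriors.

**Proposition 4.** *For every $n\ge16$ there are a learning problem and an algorithm satisfying (3.4), with $c=M/\sqrt n$ and $c\le\bar\beta\le2c$, for which the following holds. With probability at least $e^{-6}$, some posterior has $D_{\rm KL}(\mathbb Q\|\mathbb P)\le1$ and $\mathbb E_{\mathbb Q}G\gtrsim Mn^{-1/4}$. Thus (3.5) fails for $\delta=e^{-7}$ and large $n$.*

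We therefore compare with (3.6). By (2.3), condition (3.4) gives (3.2) with $b=\bar\beta+c\log n$. The bound (3.6) is vacuous unless its last term is at most $M$, which forces $K\le D\le1+r\log n$. In that range, (3.2) gives

$$\mathbb E_{\mathbb Q}|G|\lesssim(K+u)(\bar\beta+rc\log n)+M\sqrt{\frac{K+u}n}.$$

This saves a factor $\log n$ in the stability term and a factor $\sqrt{K+u}$ in the sampling term, and it has no remainder. Moreover, (3.2) still applies when the $\chi^2$ divergence is infinite.

The two savings, taken alone, can also be obtained by inserting the recent inequalities of [14, 15] into the argument of [19] and tuning its parameter. That route still conditions on $\theta$, so it needs stability for individual realizations, and it keeps the remainder.

Without stability for individual realizations, the closest result is in [15]. If $\gamma$ is the mean-square uniform stability under the prior, it bounds $\|G(S;\cdot)\|_{L_2(\mathbb P)}$ by $O(\gamma u+M\sqrt{u/n})$. Transferring this to a posterior by Cauchy–Schwarz costs a factor $\sqrt{1+\chi^2}\ge e^{(K-1)/2}$. Our bound uses the whole profile and grows at most linearly in $K$.

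### 3.2 Proof sketch and challenge in the analysis

The usual PAC-Bayes argument bounds an exponential moment in $S$ for each fixed $\theta$. Our hypothesis does not provide such a bound: the unstable values of $\theta$ may vary with the dataset, and every $\theta$ may be unstable somewhere.

We work instead with the joint density of $(S,\theta)$, where $S$ is conditioned on a bad event and $\theta$ is drawn from a posterior in $\mathcal F_s$. After symmetrization, $S$ becomes a point of the discrete cube. For each $\theta$, we flatten the density over the cube in $O(s+u)$ stages, using an obstacle problem adapted from [15]. The cost of a stage is controlled by the sensitivity on the set where mass moves.

The difficulty is that this set depends on $\theta$, so it could follow the unstable pairs $(S,\theta)$. Our main observation is that a comparison principle confines all these sets to a single set of datasets that does not depend on $\theta$. The size bound for this common set is only $e^s$ times larger. Consequently every stage costs $O(\beta(s))$, however small the failure probability is.

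### 3.3 Bounds in expectation

Theorem 3 of [19] bounds the expected gap of a fixed posterior through its $\chi^2$ divergence. Theorem 1 gives a bound for data-dependent posteriors through their expected KL divergence.

**Corollary 5.** *For any posterior kernel $S\mapsto\mathbb Q_S$ with $\bar K=1+\mathbb E_SD_{\rm KL}(\mathbb Q_S\|\mathbb P)<\infty$,*

$$\mathbb E_S\mathbb E_{\theta\sim\mathbb Q_S}|G(S;\theta)|\lesssim\Phi_1(\bar K).$$

## 4 Applications

In this section $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and it lies in $[0,M]$ at every possible output. We call it $\alpha$-smooth if its gradient is $\alpha$-Lipschitz. Each algorithm starts from a fixed point and returns its iterate after $T$ steps. The hyperparameter is the index sequence $\theta=(i_1,\dots,i_T)$, and the prior is uniform.

### 4.1 Applications to stochastic gradient descent

SGD takes $i_t\in[n]$ and sets $w_{t+1}=w_t-\eta_t\nabla\ell(w_t,z_{i_t})$.

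**Lemma 6 (Stability bound).** *If the loss is $\alpha$-smooth and $\eta_t\le2/\alpha$, then for $s\ge1$,*

$$\beta(s)\lesssim L^2\Big(\frac1n\sum_t\eta_t+\Big(\frac1n\sum_t\eta_t^2\Big)^{1/2}+\frac{s\max_t\eta_t}{\sqrt n}\Big).$$

*Without smoothness, for $\eta_t=\eta$, the same bound holds with the additional term $L^2\eta\sqrt T$.*

Taking $q=\sqrt n$ in (3.1) gives the next result.

**Corollary 7 (Generalization bound).** *Let $\eta_t=\eta$. Set $\tau=1+T/n$ if the loss is $\alpha$-smooth and $\eta\le2/\alpha$, and $\tau=\sqrt T+T/n$ otherwise. With probability at least $1-\delta$, every sampling distribution $\mathbb Q$ on $[n]^T$ satisfies*

$$\mathbb E_{\mathbb Q}|G|\lesssim(K+u)L^2\eta\tau+\frac{M(K+\sqrt u)}{\sqrt n}.$$

**Remark 1.** Corollaries 5 and 8 of [19] were derived by dropping the remainder in (3.6). For $\delta\le1/e$, Corollary 7 shows that their conclusions are nevertheless true, and it removes their $\log n$ factors. Averaging over the replaced position is what makes this possible: it lowers the tail scale from $L^2\eta$ to $L^2\eta/\sqrt n$.

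### 4.2 Applications to randomized coordinate descent

RCD takes $i_t\in[d]$ and sets $w_{t+1}=w_t-\eta\nabla_{i_t}R_S(w_t)e_{i_t}$, where $R_S$ is the empirical risk. A coordinate step can increase distances. For the objective $(w_1+w_2)^2/2$, a step on the first coordinate maps the difference $(0,1)$ to $(-\eta,1)$. We therefore do not use the pathwise recursion behind Lemma 9 of [19]. We bound moments for each fixed pair of datasets, which is all that Definition 2 requires.

**Lemma 8 (Stability bound).** *If the loss is $\alpha$-smooth, $q\ge2$ and $\eta\le1/(8q\alpha)$, then $\beta(q)\lesssim L^2\eta(q+T/d)/n$.*

Substituting this into (3.1) gives the following.

**Corollary 9 (Generalization bound).** *Under the assumptions of Lemma 8, with probability at least $1-\delta$, every sampling distribution $\mathbb Q$ on $[d]^T$ satisfies*

$$\mathbb E_{\mathbb Q}|G|\lesssim(K+u)\frac{L^2\eta}n\Big(q+\frac Td\Big)+\frac{KM}q+M\sqrt{\frac{K+u}n}.$$

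## 5 Related Work

**Stability.** Uniform stability was introduced in [3], extended to randomized algorithms in [6], and established for SGD in [1, 9, 10]. Nearly optimal tail bounds appear in [4, 8] and optimal ones in [5, 14, 15]. Earlier work also uses mean-square stability [10, 15, 17], higher moments [18], and root-mean-square averages over examples [7, 15].

We borrow two techniques. Nguyen-Cung and Nguyen [15] pair mixed second differences with a decomposition obtained by convex minimization. Lemma A.1 and the existence part of Lemma A.2 adapt their argument. The decomposition in Lemma A.2 is also the divisible sandpile of Levine and Peres [11], whose comparison principle is classical. Our contribution is to use that principle to couple all values of $\theta$. In the lower bound, the ramp applied to a rare extreme feature is due to Dewasurendra [5]. We add a random mask that converts rare datasets into rare hyperparameters.

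**PAC-Bayes bounds.** The framework goes back to [13, 16]. London [12] applied it to the sampling distribution of a stable algorithm, with an additional stability assumption on the hyperparameter for his KL bound. Zhou, Lei and Kabán replaced that assumption by sub-exponential stability [19] and later treated pairwise learning [20].

## 6 Conclusions

The stability profile determines the worst-case cost of choosing a sampling distribution from the data under a KL budget. The resulting bound needs no tail assumption and no stability for individual realizations. It corrects and strengthens the main theorem of [19].

**Limitations.** Optimality is a worst-case statement over algorithms with a given profile, and we do not claim that Corollaries 7 and 9 are optimal for SGD or RCD. Our RCD bound needs a smaller step size than the one stated in [19]. We have not optimized constants or studied fast rates under a Bernstein condition.

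# Appendix

## A Proofs of the Main Results

### A.1 Lemmas

Let $\mu$ be the uniform measure on the cube $\{-1,1\}^n$. Let $\mathsf E_j$ average over coordinate $j$, and put

$$\partial_jv=\mathsf E_j[\varepsilon_jv],\qquad\mathcal L=\sum_j(I-\mathsf E_j),\qquad J=(I+\mathcal L)^{-1}.$$

If $\varepsilon^j$ denotes $\varepsilon$ with coordinate $j$ flipped, then

$$|\partial_jv(\varepsilon)|=\tfrac12|v(\varepsilon)-v(\varepsilon^j)|,\qquad\mathcal Lv(\varepsilon)=\tfrac12\sum_j\big(v(\varepsilon)-v(\varepsilon^j)\big).$$

The operator $\mathcal L$ multiplies the character $\varepsilon_U=\prod_{j\in U}\varepsilon_j$ by $|U|$. The operator $J=\int_0^\infty e^{-t}e^{-t\mathcal L}dt$ is a Markov operator.

Suppose $h_1,\dots,h_n$ have mean zero and $h_i$ does not depend on $\varepsilon_i$. Define

$$F=\sum_i\varepsilon_ih_i,\qquad a_{ij}=(I+J)\partial_jh_i,\qquad H^2=\sum_{i\ne j}a_{ij}^2.\tag{A.1}$$

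**Lemma A.1 (Local estimate).** *If $v$ vanishes outside a set $\Omega$, then*

$$|\mathbb E_\mu[F\,\mathcal Lv]|\le2\,\|H\mathbf 1_\Omega\|_{L_2(\mu)}\,\|\mathcal Lv\|_{L_2(\mu)}.$$

*In particular, $\|F\|_{L_2(\mu)}\le2\|H\|_{L_2(\mu)}$.*

*Proof.* We have $\mathcal LF=\sum_{i\ne j}\varepsilon_i\varepsilon_ja_{ij}$. By linearity it suffices to check this when a single $h_i$ is nonzero and equals $\varepsilon_U$, with $U\neq\emptyset$ and $i\notin U$. Both sides then equal $(|U|+1)\varepsilon_i\varepsilon_U$.

Since $\mathcal L$ is self-adjoint and $a_{ij}$ depends on neither $\varepsilon_i$ nor $\varepsilon_j$,

$$\mathbb E_\mu[F\,\mathcal Lv]=\sum_{i\ne j}\mathbb E_\mu[a_{ij}\,\partial_i\partial_jv].$$

If $\partial_i\partial_jv(\varepsilon)\ne0$, then one of the four points obtained by varying $\varepsilon_i,\varepsilon_j$ lies in $\Omega$. Hence $\mathbf 1\{\partial_i\partial_jv\ne0\}\le4\mathsf E_i\mathsf E_j\mathbf 1_\Omega$. Using again that $a_{ij}$ does not depend on these two coordinates, we get

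$$\sum_{i\ne j}\mathbb E_\mu\big[a_{ij}^2\mathbf 1\{\partial_i\partial_jv\ne0\}\big]\le4\,\mathbb E_\mu[H^2\mathbf 1_\Omega].$$

By Parseval's identity,

$$\sum_{i\ne j}\mathbb E_\mu(\partial_i\partial_jv)^2=\sum_U|U|(|U|-1)\hat v(U)^2\le\mathbb E_\mu(\mathcal Lv)^2.$$

Cauchy–Schwarz gives the first claim. For the second, $F$ has mean zero, so we may solve $\mathcal Lv=F$ and take $\Omega$ to be the whole cube. □

**Lemma A.2 (Monotone flattening).** *To each $f\ge0$ on the cube and each $t>0$ one can assign functions $g_t,v_t$ and a set $\Omega_t(f)$, measurably in $f$, such that:*

1. *$f-g_t=\mathcal Lv_t$, the function $v_t$ vanishes outside $\Omega_t(f)$, and $\mu(\Omega_t(f))\le\mathbb E_\mu f/t$.*
2. *If $t>\mathbb E_\mu f$, then $0\le g_t\le t$. Otherwise $g_t\equiv\mathbb E_\mu f$. If $f\le t$ everywhere, then $g_t=f$.*
3. *If $f\le\bar f$ and $t\ge\bar t$, then $\Omega_t(f)\subset\Omega_{\bar t}(\bar f)$.*

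*Proof.* If $t\le\mathbb E_\mu f$, take $g_t=\mathbb E_\mu f$, let $v_t$ be the mean-zero solution of $\mathcal Lv_t=f-g_t$, and let $\Omega_t(f)$ be the whole cube.

Otherwise minimize $\frac12\mathbb E_\mu[v\mathcal Lv]+\mathbb E_\mu[(t-f)v]$ over $v\ge0$. The objective is at least

$$\tfrac12\operatorname{Var}v-\|f\|_{L_2(\mu)}\sqrt{\operatorname{Var}v}+(t-\mathbb E_\mu f)\,\mathbb E_\mu v,$$

so it is coercive and has a minimizer $v_t$. The optimality conditions are

$$v_t\ge0,\qquad\mathcal Lv_t\ge f-t,\qquad\mathcal Lv_t=f-t\ \text{ on }\ \Omega_t(f):=\{v_t>0\}.\tag{A.2}$$

Thus $g_t=f-\mathcal Lv_t$ is at most $t$, and it equals $t$ on $\Omega_t(f)$. Where $v_t=0$ we have $\mathcal Lv_t\le0$, so $g_t\ge f\ge0$ there. Since $\mathbb E_\mu g_t=\mathbb E_\mu f$, it follows that $\mu(\Omega_t(f))\le\mathbb E_\mu f/t<1$.

Item 3 is trivial if $\bar t\le\mathbb E_\mu\bar f$. Otherwise let $v$ and $\bar v$ solve (A.2) for $(f,t)$ and $(\bar f,\bar t)$, and suppose $v-\bar v$ has a positive maximum. At any maximizer we have $v>0$, so

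$$\mathcal L(v-\bar v)\le(f-t)-(\bar f-\bar t)\le0.$$

All neighbors of a maximizer are therefore maximizers. The cube is connected, so $v>0$ everywhere, contradicting $\mu(\Omega_t(f))<1$. Hence $v\le\bar v$, which proves item 3.

The same comparison shows that (A.2) has a unique solution. That solution is zero when $f\le t$. It is Borel in $f$, because its graph is a Borel set. □

The next lemma is the core of the proof. The functions $h_i$ are now bounded and also depend on $\theta$, and (A.1) is applied for each $\theta$.

**Lemma A.3.** *Let $s\ge1$, and suppose $\mathbb E_{\mathbb P}[\varphi H^2(\varepsilon,\cdot)]\le B^2$ for every $\varepsilon$ and every $\varphi\in\mathcal F_s$. Let $\mathcal B$ be a nonempty subset of the cube, let $\varphi_\varepsilon\in\mathcal F_s$ for each $\varepsilon$, and put*

$$f(\varepsilon,\theta)=\frac{\mathbf 1_{\mathcal B}(\varepsilon)\varphi_\varepsilon(\theta)}{\mu(\mathcal B)},\qquad N=\Big\lceil s+\log\frac1{\mu(\mathcal B)}\Big\rceil.$$

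*Then $\mathbb E_{\mu\otimes\mathbb P}[fF]\le(2+7N)B$.*

*Proof.* Unmarked expectations are over $\mu\otimes\mathbb P$. Put $m(\theta)=\mathbb E_\mu f(\cdot,\theta)$, so that $\mathbb E_{\mathbb P}m\le1$. For each $\theta$, apply Lemma A.2 to $f(\cdot,\theta)$ with $t=e^k$, and call the resulting functions $g^k,v^k$. Since $f\le e^N$,

$$f=g^0+\sum_{k=1}^N(g^k-g^{k-1}).$$

Fix $k\ge1$. We have $g^k-g^{k-1}=\mathcal L(v^{k-1}-v^k)$. By item 3, $v^{k-1}-v^k$ vanishes outside

$$\Omega^k=\{(\varepsilon,\theta):\varepsilon\in\Omega_{e^{k-1}}(f(\cdot,\theta))\}.$$

By item 1, $(\mu\otimes\mathbb P)(\Omega^k)\le e^{1-k}$.

The function $\bar f=e^s\mathbf 1_{\mathcal B}/\mu(\mathcal B)$ dominates $f(\cdot,\theta)$ for every $\theta$. Items 1 and 3 therefore give

$$\Omega^k\subset\bar\Omega\times\Theta,\qquad\text{where }\bar\Omega=\Omega_{e^{k-1}}(\bar f)\text{ and }\mu(\bar\Omega)\le e^{s+1-k}.$$

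For any event $E\subset\Theta$, the function $\mathbf 1_E/(\mathbb P(E)+e^{-s})$ belongs to $\mathcal F_s$. Hence

$$\mathbb E_{\mathbb P}[H^2(\varepsilon,\cdot)\mathbf 1_E]\le(\mathbb P(E)+e^{-s})B^2.$$

Apply this to the section of $\Omega^k$ at each $\varepsilon\in\bar\Omega$ and integrate over $\varepsilon$:

$$\mathbb E[H^2\mathbf 1_{\Omega^k}]\le\big((\mu\otimes\mathbb P)(\Omega^k)+e^{-s}\mu(\bar\Omega)\big)B^2\le2e^{1-k}B^2.\tag{A.3}$$

If $m(\theta)\ge e^k$, then $g^k=g^{k-1}$. Otherwise both functions take values in $[0,e^k]$ and have $\mu$-mean $m(\theta)$. Consequently $\mathbb E(g^k-g^{k-1})^2\le2e^k$. Lemma A.1 for each $\theta$, followed by Cauchy–Schwarz in $\theta$ and (A.3), gives

$$\mathbb E[F(g^k-g^{k-1})]\le2\sqrt{2e^{1-k}B^2}\,\sqrt{2e^k}=4\sqrt e\,B\le7B.$$

Finally, $g^0-m(\theta)$ vanishes if $m(\theta)\ge1$. Otherwise its second moment under $\mu$ is at most $m(\theta)$. Since $\mathbb E_\mu F=0$ and $1\in\mathcal F_s$,

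$$\mathbb E[Fg^0]=\mathbb E[F(g^0-m)]\le(\mathbb EF^2)^{1/2}\le2(\mathbb EH^2)^{1/2}\le2B.$$

Summing the $N+1$ terms proves the lemma. □

**Lemma A.4.** *There is a universal constant $C$ such that, for $s,x\ge1$, with probability at least $1-2e^{-x}$,*

$$\sup_{\varphi\in\mathcal F_s}\mathbb E_{\mathbb P}\big[\varphi\,|G(S;\cdot)|\big]\le C\Big((s+x)\beta(s)+M\sqrt{\frac{s+x}n}\Big).$$

*Proof.* Let $Y(S)=\sup_{\varphi\in\mathcal F_s}\mathbb E_{\mathbb P}[\varphi G(S;\cdot)]$. A jointly measurable maximizer $\varphi_S$ is obtained by putting weight $e^s$ on the upper $e^{-s}$ fraction of the values of $G(S;\cdot)$, splitting a boundary atom proportionally, and discarding the negative values.

Write $\Lambda(x)=(s+x)\beta(s)+M\sqrt{(s+x)/n}$, which is increasing and concave. We show that every event $\mathcal A$ of probability $\pi>0$ satisfies

$$\mathbb E[Y\mid\mathcal A]\le C_1\Lambda(\log(1/\pi)).\tag{A.4}$$

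*Symmetrization.* Draw $2n$ independent examples $Z=(z_i^+,z_i^-)_{i\le n}$ and an independent $\varepsilon\sim\mu$. Let $S_\varepsilon=(z_i^{\varepsilon_i})_{i\le n}$ and

$$y_i(\varepsilon,\theta)=\ell(A(S_\varepsilon;\theta),z_i^-)-\ell(A(S_\varepsilon;\theta),z_i^+).$$

The samples $S_\varepsilon$ and $S_{-\varepsilon}$ are independent, each with law $\mathcal D^n$. Therefore

$$\mathbb E[Y\mathbf 1_{\mathcal A}]=\mathbb E_Z\,\mathbb E_{\mu\otimes\mathbb P}\Big[\mathbf 1_{\mathcal A}(S_\varepsilon)\,\varphi_{S_\varepsilon}(\theta)\,\frac1n\sum_i\varepsilon_iy_i\Big].\tag{A.5}$$

Fix $Z$. Let $\mathcal B=\{\varepsilon:S_\varepsilon\in\mathcal A\}$ and $\pi_Z=\mu(\mathcal B)$, and suppose $\pi_Z>0$. Define $f$ and $N$ as in Lemma A.3, with $\varphi_\varepsilon=\varphi_{S_\varepsilon}$. Put $h_i=\mathsf E_iy_i-\mathbb E_\mu y_i$. Since $y_i=\mathsf E_iy_i+\varepsilon_i\partial_iy_i$,

$$\sum_i\varepsilon_iy_i=\sum_i\partial_iy_i+\sum_i\varepsilon_i\mathbb E_\mu y_i+F.\tag{A.6}$$

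*The three terms.* The quantity $(\partial_jy_i)^2$ is at most the average of the squared loss changes at $z_i^+$ and $z_i^-$ caused by replacing example $j$. By Definition 2, for all $\varepsilon$ and all $\varphi\in\mathcal F_s$,

$$\mathbb E_{\mathbb P}\Big[\varphi\sum_j(\partial_jy_j)^2\Big]\le n\beta(s)^2,\qquad\mathbb E_{\mathbb P}\Big[\varphi\sum_j(\partial_jy_i)^2\Big]\le n\beta(s)^2\quad\text{for each }i.\tag{A.7}$$

The first inequality and Cauchy–Schwarz give $\mathbb E[f\sum_i\partial_iy_i]\le n\beta(s)$.

For the second term of (A.6), take $p=N+1$ and let $p'$ be its conjugate exponent. Since $f\le e^N$ and $\mathbb Ef\le1$, we have $\|f\|_{p'}\le e$. Also $|\mathbb E_\mu y_i|\le M$. The inequalities of Hölder and Khintchine give

$$\mathbb E\Big[f\sum_i\varepsilon_i\mathbb E_\mu y_i\Big]\le eM\sqrt{(N+1)n}.$$

For the third term, $a_{ij}=(I+J)\mathsf E_i\partial_jy_i$, and $\frac12(I+J)\mathsf E_i$ is a Markov operator on the cube that does not depend on $j$ or $\theta$. Jensen's inequality and the second part of (A.7) give $\mathbb E_{\mathbb P}[\varphi H^2(\varepsilon,\cdot)]\le4n^2\beta(s)^2$. Lemma A.3 thus applies with $B=2n\beta(s)$.

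*Averaging over $Z$.* The three estimates and (A.5) give

$$\mathbb E[Y\mathbf 1_{\mathcal A}]\le C_1\mathbb E_Z\big[\pi_Z\Lambda(\log(1/\pi_Z))\big],$$

where the integrand is zero if $\pi_Z=0$. Since $\mathbb E_Z\pi_Z=\pi$, the ratio $\pi_Z/\pi$ is a probability density. Under it, $1/\pi_Z$ has mean at most $1/\pi$. Jensen's inequality for the increasing concave function $\Lambda\circ\log$ proves (A.4).

Now take $\mathcal A=\{Y>C_1\Lambda(x)\}$. If its probability were at least $e^{-x}$, then (A.4) would be violated. The same argument applies to $-G$, because the loss $M-\ell$ has the same profile. Adding the two bounds finishes the proof. □

### A.2 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Apply Lemma A.4 with $s=k$ and $x=k+u$ for every integer $k\ge1$. The failure probabilities sum to $2e^{-u}/(e-1)\le\delta$. On the remaining event, using also $|G|\le M$,

$$\sup_{\varphi\in\mathcal F_k}\mathbb E_{\mathbb P}[\varphi|G|]\lesssim\Psi_u(k)\qquad\text{for all integers }k\ge1.$$

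Fix any $\mathbb Q$ and let $\Theta_k=\{k\le\iota<k+1\}$. We have $\rho\le e^k$ on $\Theta_k$, so

$$\frac{\rho\,\mathbf 1_{\Theta_k}}{\mathbb Q(\Theta_k)+e^{-2k}}\in\mathcal F_{3k}.$$

It follows that

$$\mathbb E_{\mathbb Q}|G|\lesssim\sum_{k\ge1}\mathbb Q(\Theta_k)\Psi_u(3k)+\sum_{k\ge1}e^{-2k}\Psi_u(3k).$$

The first sum is at most $\mathbb E_{\mathbb Q}\Psi_u(3\iota)$. By (2.1), $\Psi_u(3k)\le ke^{3k/2}\Psi_u(3)$. The second sum is therefore $\lesssim\Psi_u(3)\le\mathbb E_{\mathbb Q}\Psi_u(3\iota)$. This proves the first inequality.

Considering $s\le K$ and $s\ge K$ separately shows that $\Psi_u(s)\le(1+s/K)\Phi_u(K)$. Since $\mathbb E_{\mathbb Q}\iota\le2K$, we obtain $\mathbb E_{\mathbb Q}\Psi_u(3\iota)\le7\Phi_u(K)$. □

*Proof of Corollary 2.* Considering $s\le q$ and $s>q$ separately gives

$$\Psi_u(s)\le(s+u)\beta(q)+Ms/q+M\sqrt{(s+u)/n}.$$

Put $s=3\iota$ and use Jensen's inequality to obtain (3.1).

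If $\beta(s)\lesssim b+cs$, then

$$\Psi_u(3\iota)\lesssim b(\iota+u)+cu\iota+\min\{M,c\iota^2\}+M\sqrt{(\iota+u)/n}.$$

We bound the mean of the third term in two ways. First, $\min\{M,c\iota^2\}\le\iota\sqrt{cM}$, whose mean is at most $2K\sqrt{cM}$.

Second, suppose $D<\infty$ and let $X=(\iota-D)_+$. Since $\mathbb E_{\mathbb Q}\rho=e^{D-1}$, Markov's inequality gives $\mathbb Q(X>x)\le e^{-x}$. From $\iota^2\le\iota D+(D+X)X$ we get $\mathbb E_{\mathbb Q}\iota^2\le2KD+D+2\lesssim KD$. This proves (3.2). □

*Proof of Corollary 5.* Let $U(S)$ be the least integer $u\ge2$ for which the event of Theorem 1 holds. Then $\Pr(U>u)\le e^{1-u}$ for integers $u\ge2$, so $\mathbb EU\le3$.

Let $K'=\max\{K,\bar K\}$, where $K$ is computed from $\mathbb Q_S$. For $s\ge K'$ we have $\Psi_U(s)\le(1+U/K')\Psi_1(s)$. Hence

$$\mathbb E_{\mathbb Q_S}|G|\lesssim\Phi_U(K')\le(K'+U)\frac{\Phi_1(K')}{K'}\le(K'+U)\frac{\Phi_1(\bar K)}{\bar K}.$$

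Take expectations and use $\mathbb EK'\le2\bar K$. □

### A.3 Proofs of Theorem 3 and Proposition 4

**Lemma A.5.** *Let $n\ge16$, $\delta\le e^{-6}$, $s\ge K\ge2$ and $\gamma_0,\gamma_1\ge0$. There are a learning problem and a $\beta_\theta$-uniformly stable algorithm, where $\beta_\theta=\gamma_1$ on an event of prior probability $e^{-s}$ and $\beta_\theta=\gamma_0$ elsewhere, with the following property. With probability at least $\delta$, some posterior satisfies $1+D_{\rm KL}(\mathbb Q\|\mathbb P)\le K$ and*

$$\mathbb E_{\mathbb Q}G\gtrsim\frac Ks\min\Big\{M,\ (s+u)\gamma_1+M\sqrt{\frac{s+u}n}\Big\}.$$

*Proof.* *Construction.* Let $X\sim\mathrm{Bin}(n,1/2)$, $t=\lfloor3n/4\rfloor$, $p_0=\Pr(X>t)$ and $m=\lfloor1/p_0\rfloor$. An example is a uniformly random pair $(l,y)\in[n^2]\times\{0,1\}^{m+1}$, with bits indexed by $0,\dots,m$.

The hyperparameter has three independent components:

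- a bit $\zeta$ with $\mathbb P(\zeta=1)=e^{-s}$;
- a uniform sign $\sigma$;
- a table of masks $\omega\in(\{0,1\}^{m+1})^{n^2}$, drawn from the equal mixture of the zero table and the uniform distribution.

The masked version of $(l,y)$ is $\tilde y=y\oplus\omega_l$. For every fixed $\omega$, a fresh example has uniform $\tilde y$. Let $N_a$ be the number of training examples with $\tilde y_a=1$. The algorithm returns $(\sigma,\omega,w)$, where

$$w_a=\min\{M,\gamma_\zeta(N_a-t)_+\}\qquad(1\le a\le m).$$

The loss is

$$\ell=\frac M2+\frac\sigma2\Big(M\tilde y_0-\max_{1\le a\le m}w_a\tilde y_a\Big)\in[0,M].$$

Replacing one example changes each $w_a$ by at most $\gamma_\zeta$, so the algorithm is $\gamma_\zeta$-uniformly stable. The gap is odd in $\sigma$, so $\mathbb E_{\mathbb P}G=0$ for every $S$.

*Arrays with a large gap.* For $x\ge1$, put $k=\min\{\lfloor x\rfloor,\lfloor n/8\rfloor\}$. Let $\mathcal E_x$ be the set of $n\times(m+1)$ bit arrays whose column sums satisfy two conditions:

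- (i) exactly one of $N_1,\dots,N_m$ exceeds $t$, and it equals $t+k$;
- (ii) $N_0\le n/2-\sqrt{kn/32}$.

If $\zeta=\sigma=1$ and the masked sample lies in $\mathcal E_x$, then $t+k\ge3n/4$ gives

$$G\ge\frac M2\sqrt{\frac k{32n}}+\frac18\min\{M,k\gamma_1\}\gtrsim\min\Big\{M,\ x\gamma_1+M\sqrt{\frac xn}\Big\}.\tag{A.8}$$

For the last step, either $k\ge x/2$ or $k\ge n/16$.

We claim that a uniform array lies in $\mathcal E_x$ with probability at least $e^{-5x}$. The ratio $\Pr(X=j+1)/\Pr(X=j)=(n-j)/(j+1)$ is at most $1/3$ for $j>t$, and at least $1/7$ for $j\le t+k-1$. Hence $\Pr(X=t+k)\ge\frac23\,7^{1-k}p_0$. Since $mp_0\ge1/2$ and $(1-p_0)^{m-1}\ge1/e$, condition (i) has probability at least $7^{1-k}/(3e)$.

For (ii), split the rows into $k$ groups, each of size at least $n/(2k)$. By symmetry and the Paley–Zygmund inequality, a centered sum of $r$ fair bits is at most $-\sqrt r/4$ with probability at least $3/32$. If this happens in every group, then (ii) holds. Conditions (i) and (ii) are independent, and $(3/32)^k\,7^{1-k}/(3e)\ge e^{-5k}$. This proves the claim.

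*The posterior.* Let $x=\frac15\log\frac1{2\delta}$, so that $x\ge1$ and $x\asymp u$. The $n$ labels are distinct with probability at least $1/2$, independently of the bits. With probability at least $\delta$, therefore, the labels are distinct and the unmasked array lies in $\mathcal E_x$. Fix such a sample, and let

$$E=\{\theta:\ \zeta=\sigma=1\text{ and the masked sample lies in }\mathcal E_{\max\{s,x\}}\}.$$

If $s<x$, the zero table gives $\mathbb P(E)\ge e^{-s}/4$. If $s\ge x$, a uniform table makes the masked array uniform, because the labels are distinct. In that case $\mathbb P(E)\ge e^{-6s}/4$. In both cases $\mathbb P(E)\ge e^{-7s}$.

Take $\mathbb Q=(1-\lambda)\mathbb P+\lambda\mathbb P(\cdot\mid E)$ with $\lambda=K/(14s)$. By convexity,

$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le7s\lambda=K/2\le K-1.$$

Moreover $\mathbb E_{\mathbb Q}G=\lambda\,\mathbb E_{\mathbb P}[G\mid E]$. The lemma follows from (A.8), since $\max\{s,x\}\asymp s+u$. □

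*Proof of Theorem 3.* Choose $s\ge K$ with $(K/s)\Psi_u(s)\ge\Phi_u(K)/2$. Apply Lemma A.5 with $\gamma_0=0$ and $\gamma_1=\beta(s)$. The profile of the resulting algorithm at any $t\ge0$ is at most $\beta(s)\min\{1,e^{(t-s)/2}\}$. By monotonicity and (2.1), this is at most $\beta(t)$. The first claim follows.

For the upper bound in (3.3), note that for $s\ge K$,

$$\frac Ks(s+u)\le K+u,\qquad\frac Ks\sqrt{s+u}\le\sqrt{K+u},\qquad\frac Ks\min\{M,cs^2\}\le K\sqrt{cM}.$$

For the lower bound, the choice $s=K$ gives every term except $K\sqrt{cM}$. If $cK^2\ge M$, it already gives $M$. If $0<cK^2<M$, the choice $s=\sqrt{M/c}$ has $\Psi_u(s)=M$ and gives $K\sqrt{cM}$. □

*Proof of Proposition 4.* Apply Lemma A.5 with $K=2$, $\delta=e^{-6}$, $s=n^{1/4}$, $\gamma_0=c$ and $\gamma_1=c(1+s)$. Then $\bar\beta=c(1+se^{-s})\in[c,2c]$.

If $\delta'\ge e^{-s}$, then (3.4) holds because $\beta_\theta=c$ with probability $1-e^{-s}$. If $\delta'<e^{-s}$, it holds because $\beta_\theta\le c+cs\le\bar\beta+c\log(1/\delta')$ for every $\theta$. Finally, $s\gamma_1\ge cs^2=M$, so Lemma A.5 gives $\mathbb E_{\mathbb Q}G\gtrsim M/s=Mn^{-1/4}$. □

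## B Proofs for the Applications

### B.1 Stochastic gradient descent

*Proof of Lemma 6.* Let $W=\sum_t\eta_te_{i_t}\in\mathbb R^n$ and $\eta_*=\max_t\eta_t$. We use two known pathwise estimates for the effect of replacing example $j$ on the loss at any test point. In the smooth case the change is at most $2L^2W_j$ ([9]; see also the proof of Lemma 4 in [19]). In the non-smooth case with constant step size it is at most $2\sqrt e\,L^2(\eta\sqrt T+W_j)$ (proof of Lemma 7 in [19]). Thus $\Delta\lesssim L^2\|W\|_2/\sqrt n$, with the additional term $L^2\eta\sqrt T$ in the non-smooth case.

Under the prior,

$$\|\mathbb EW\|_2=\frac1{\sqrt n}\sum_t\eta_t,\qquad\mathbb E\|W-\mathbb EW\|_2\le\Big(\sum_t\eta_t^2\Big)^{1/2}.$$

The norm $\|W-\mathbb EW\|_2$ is the supremum, over unit vectors $y$, of $\sum_t\eta_t(y_{i_t}-\mathbb Ey_{i_t})$. The summands are independent, centered and bounded by $2\eta_*$. Their total variance is at most $\sigma^2=\sum_t\eta_t^2/n$. Talagrand's inequality in Bousquet's form [2] gives, with probability at least $1-e^{-x}$,

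$$\|W-\mathbb EW\|_2\lesssim\mathbb E\|W-\mathbb EW\|_2+\sigma\sqrt x+\eta_*x.$$

Since $\sigma\sqrt x\le\eta_*x+\sum_t\eta_t/n$, the lemma follows from (2.3). □

### B.2 Randomized coordinate descent

*Proof of Lemma 8.* Fix neighboring datasets $S,S'$ with iterates $w_t,w_t'$. Put $\kappa=2\eta L/n$ and

$$V_t=\big(\|w_t-w_t'\|_2^2+q^2\kappa^2\big)^{1/2}.$$

Condition on the first $t-1$ indices, and write

$$v=w_t-w'_t,\qquad g=\nabla R_S(w_t)-\nabla R_S(w_t'),\qquad r=\nabla R_S(w_t')-\nabla R_{S'}(w_t').$$

The next difference is $v-\xi$, where $\xi=\eta(g+r)_{i_t}e_{i_t}$. We have $\eta\|r\|_2\le\kappa$ and $\|g\|_2\le\alpha\|v\|_2$. Convexity and smoothness give $\langle v,g\rangle\ge\|g\|_2^2/\alpha$. Therefore

$$\|\xi\|_2\le\frac{2V_t}q,\qquad\langle v,\mathbb E\xi\rangle\ge\frac{\eta\|g\|_2^2/\alpha-\kappa V_t}d,\qquad\mathbb E\|\xi\|_2^2\le\frac{2(\eta^2\|g\|_2^2+\kappa^2)}d.$$

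On the segment from $v$ to $v-\xi$, the Hessian of $x\mapsto(\|x\|_2^2+q^2\kappa^2)^{q/2}$ has norm at most $q^2\big((1+2/q)V_t\big)^{q-2}\le e^2q^2V_t^{q-2}$. Taylor's formula yields

$$\mathbb EV_{t+1}^q\le V_t^q+\frac{qV_t^{q-2}}d\Big(\eta\|g\|_2^2\Big(e^2q\eta-\frac1\alpha\Big)+\kappa V_t+e^2q\kappa^2\Big)\le V_t^q+\frac{9q\kappa}dV_t^{q-1},$$

where the last step uses $\eta\le1/(8q\alpha)$ and $q\kappa\le V_t$.

Take full expectations and use $\mathbb EV_t^{q-1}\le\|V_t\|_{L_q}^{q-1}$. Bernoulli's inequality then gives $\|V_{t+1}\|_{L_q}\le\|V_t\|_{L_q}+9\kappa/d$. Hence $\|V_{T+1}\|_{L_q}\le\kappa(q+9T/d)$.

By Lipschitz continuity and the triangle inequality in $L_{q/2}$, every configuration satisfies $\|\Delta\|_{L_q(\mathbb P)}\le L\kappa(q+9T/d)$. Apply (2.2) with $s=q$. □
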